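# Uniform-in-time estimation of generic dynamics by path-dependent neural jump ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path-dependent neural jump ODE (PD-NJ-ODE) of Krach, Nübel and Teichmann learns the conditional expectation of an irregularly and incompletely observed process. The known guarantees measure the error only at observation times, require a square-integrable time derivative of the target, and give no rate. We first prove their main theorem under the single assumption that the loss is finite. We then give a regularised training rule, with explicit tuning, whose output converges uniformly over all times at which an observation can occur. This requires only that the conditional expectation be jointly continuous in time and in the past observations. No method achieves it under continuity in time alone. For sub-Gaussian data, the same trained model also attains minimax rates, up to logarithms, over Hölder classes with finite memory. The results cover fractional Brownian motion with any Hurst index, and the filtering of any $L^2$-bounded, stochastically continuous signal in Gaussian noise.

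## 1 Introduction

Clinical records, order books and sensor networks deliver measurements at irregular times, often for only some of the quantities of interest. An online forecaster must nevertheless provide a prediction at every moment. In mean square, the best prediction of $X_t$ is its conditional expectation $\hat X_t$ given the observations so far. Krach, Nübel and Teichmann (2022), cited below as KNT, proved that the PD-NJ-ODE can learn this process from data.

Their result has three limitations. First, the error is measured only just before an observation, which does not exclude large errors at a prescribed time or directly after an update. Second, the conditional expectation must be continuously differentiable between observations. This fails for rough fractional Brownian motion. Third, the number of training paths used for a given network size is defined through the unknown population loss.

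We remove all three. For the model and loss of KNT, a finite second moment of the observations replaces their six assumptions (Theorem 4.1). A regularised estimator is consistent for every such law, with tuning that depends only on the sample size (Theorem 4.3). Our main result, Theorem 4.5, shows that this estimator converges uniformly in time under a continuity assumption weaker than that of KNT. For Poisson observation times, it gives
$$\sup_{0\le t\le T}|Y^{\theta_N}_t-\hat X_t|\longrightarrow0\quad\text{in probability},$$
for almost every training sequence. We also obtain rates (Theorem 4.8) and show that continuity in the past observations cannot be dropped from the main result (Theorem 5.1).

### 1.1 Related work

Neural jump ODEs were introduced by Herrera et al. (2021). KNT extended them to path-dependent processes in their Theorem 4.1 and its Monte Carlo counterpart. Andersson et al. (2024) allow noise and dependent observation times, and we use their noise-adapted loss. Krach and Teichmann (2024) treat long-term prediction. Heiss et al. (2025) treat input-output systems under weaker growth conditions.

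The weakest assumptions known to us are those of Krach, Löthgren and Teichmann (2026), who also cover function-valued processes. Using the recurrent state as memory, they replace continuity in the observations by measurability. They still require a square-integrable time derivative and an integrable number of observations, and their convergence is at observation times. Crowell et al. (2025, Theorem 5.1) control the output directly after an observation, assuming a uniform bound on the trained vector fields. We know of no earlier uniform-in-time guarantee or convergence rate for these models.

Several of our tools are classical. Penalising description length goes back to Barron (1991), and universal $L^2$-consistency of least squares is treated by Györfi et al. (2002). Finlay et al. (2020) penalise the kinetic energy of neural ODEs to speed up training. Our comparison argument adapts the truncation method of Stampacchia (1965). The rates rest on the approximation theorem and lower bound of Schmidt-Hieber (2020). For sup-norm rates in ordinary regression, see Imaizumi (2023) and arXiv:2612.09358. Section 5 hides structure in fine cells, in the spirit of Robins and Ritov (1997).

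### 1.2 Outline of the work

Section 2 describes the data and our two assumptions. Section 3 recalls the model and defines the training rule. Section 4 proves the guarantees, Section 5 proves the impossibility result, and Section 6 gives examples.

## 2 Problem setting

### 2.1 Observations and available information

Fix $d\in\mathbb N$ and $T>0$. A *path* is a random element $\xi=(n,(t_k,M_k,x_k)_{0\le k\le n})$. It consists of a finite number $n\ge0$, times $0=t_0<\dots<t_n\le T$, masks $M_k\in\{0,1\}^d$, and values $x_k\in\mathbb R^d$ with $x_k=M_k\odot x_k$. Its law is arbitrary. In KNT, $x_k=M_k\odot X_{t_k}$ for a process $X$ independent of the *observation framework* $(n,(t_k,M_k)_k)$.

Let $\bar x_k$ hold the latest observed value of each coordinate, or $0$ if there is none. The $k$th *record* and *history* are
$$o_k=(k,\;t_k,\;M_0+\dots+M_k,\;\bar x_k)\in\mathbb R^{2d+2},\qquad O_k=(o_k,\dots,o_0),$$
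with $o_i=0$ for $i<0$. The history $O_k$ is the information available during $I_k$, where $I_k=[t_k,t_{k+1})$ for $k<n$ and $I_n=[t_n,T]$.

A *forecast* is a Borel map $G$ that assigns a vector $G(O_k,t)\in\mathbb R^d$ to each history and each $t\in[t_k,T]$. Its online version is $G_t=G(O_k,t)$ for $t\in I_k$.

### 2.2 Optimal approximation

Write $G_k^-=M_k\odot G(O_{k-1},t_k)$ and $G_k^+=M_k\odot G(O_k,t_k)$. With $|\cdot|$ the Euclidean norm and empty averages equal to $0$, set
$$\ell(G)=\frac1n\sum_{k=1}^n|x_k-G_k^-|^2,\qquad \psi(G)=\frac1n\sum_{k=1}^n\big(|x_k-G_k^+|+|G_k^+-G_k^-|\big)^2,$$
$$|G|_\xi^2=\frac1n\sum_{k=1}^n|G_k^-|^2,\qquad \chi^2=\frac1n\sum_{k=1}^n|x_k|^2 .$$
Then $\Psi=\mathbb E\psi$ is the loss of KNT, and $L=\mathbb E\ell$ is the noise-adapted loss. We put $\|G\|^2=\mathbb E|G|_\xi^2$.

**Assumption 1.** $\mathbb E\chi^2<\infty$.

**Proposition 2.1.** *Under Assumption 1 there is a forecast $F$ with $\|F\|<\infty$ and*
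$$L(G)=L(F)+\|G-F\|^2\quad\text{for every forecast }G.\tag{1}$$
*We call such an $F$ optimal. A forecast $F$ is optimal whenever, for all $k\ge1$,*
$$\mathbb E[x_k\mid O_{k-1},t_k,M_k,n]=F_k^-\quad\text{on }\{n\ge k\}.\tag{2}$$

*Proof.* Consider the Hilbert space of random arrays $(a_k)_{1\le k\le n}$ with squared norm $\mathbb E\frac1n\sum_k|a_k|^2$. It contains $(x_k)_k$. We have $\|G\|^2=\sum_j\int G_j^2\,d\mu_j$ for the finite measures
$$\mu_j(B)=\mathbb E\,\frac1n\sum_{k=1}^nM_{k,j}\mathbf 1_B(O_{k-1},t_k).$$
Hence the arrays $(G_k^-)_k$ with $\|G\|<\infty$ form a closed subspace. Orthogonal projection gives (1); if $\|G\|=\infty$, both sides are infinite. Under (2), Jensen's inequality gives $\|F\|^2\le\mathbb E\chi^2$, and the tower property gives orthogonality. ∎

We fix an optimal forecast $F$ and denote its online version by $\hat X$. In the setting of KNT, $X$ and the observation framework are conditionally independent given $O_k$. Therefore $F(O_k,t)=\mathbb E[X_t\mid O_k]$, computed from a regular conditional law, satisfies (2), and $\hat X$ is their conditional expectation process.

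KNT measure the error by
$$d_k(G,F)=\mathbb E\big[|G(O_{k-1},t_k)-F(O_{k-1},t_k)|\,\big|\,n\ge k\big].$$
The last step of their proof of Theorem 4.1 shows that $d_k(G,F)\le C_k\|G-F\|$ under their assumptions on the masks and on $n$. Convergence in $\|\cdot\|$ thus implies their form of convergence.

### 2.3 Observable times and the continuity assumption

Nothing can be learned about a period in which observations never occur. On $\{n\ge k\}$, let
$$\kappa_{k,j}(dt)=\mathbb P(n>k,\ M_{k+1,j}=1,\ t_{k+1}\in dt\mid O_k).$$
The *observable times* of coordinate $j$ are
$$\mathcal S_j=\bigcup_{k=0}^n\big(I_k\cap\operatorname{supp}\kappa_{k,j}\big).$$
By *Poisson sampling* we mean Poisson observation times and i.i.d. masks with $\mathbb P(M_{k,j}=1)>0$, independent of each other and of the measured process. In that case $\mathcal S_j=[0,T]$.

The interval $I_k$ is relatively open in $[t_k,T]$, which carries $\kappa_{k,j}$. So for continuous $u$, with $\sup\emptyset=0$,
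$$\sup_{I_k\cap\mathcal S_j}|u|=\|u\|_{L^\infty(I_k,\kappa_{k,j})}.\tag{3}$$
In particular, the suprema below are measurable.

**Assumption 2 (for coordinate $j$).** For every $k$ there is a Borel set $\mathcal O_k$ of histories, containing $O_k$ almost surely on $\{n\ge k\}$, such that the restriction of $F_j$ to $\{(o,t):o\in\mathcal O_k,\ t_k(o)\le t\le T\}$ is continuous.

**Remark 2.2.** Both assumptions hold under those of KNT. The first follows from $\chi\le\sup_t|X_t|$. For the second, their continuous version of the conditional expectation agrees almost surely with the regular version at rational times in $I_k$. Since $X$ does not jump at $t_{k+1}$, the two also agree at $(O_k,t_{k+1})$ by dominated convergence, so their version is optimal. It is continuous in the history because the interpolated observation path depends continuously on the history in variation norm.

## 3 The model and its regularised training

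### 3.1 Recall: path-dependent neural jump ODE

Let $\mathbf X^k$ be the polygon through $o_0,\dots,o_k$. It is the interpolated observation path of KNT, augmented by time and observation counters. Let $\pi_m$ denote the signature truncated at level $m\ge1$, and put $z_k=(o_0,o_k,\pi_m(\mathbf X^k))$.

A *model* $\theta$ consists of $m$, a latent dimension $d_H$ and three Lipschitz networks $f,\rho,g$. Starting from $H_{0-}=0$, it evolves by
$$H_{t_k}=\rho(H_{t_k-},z_k),\qquad \dot H_t=f(H_t,t,z_k)\ \text{ on }I_k,\qquad Y^\theta_t=g(H_t).$$
Continuing the ODE from $t_k$ to $T$ defines the forecast $Y^\theta(O_k,t)$. We do not need the further summary statistics that KNT use as inputs.

KNT take any class of Lipschitz networks that contains the identity and is dense in the continuous functions on compact sets. The outputs of $f$ and $\rho$ are projected onto balls of trainable radius. Their set $\Theta_m$ contains the models whose widths, depths, signature level, weight norms and radii are at most $m$.

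### 3.2 Objective function

For training from data we use ReLU networks with finitely many digits per weight. A *dyadic network* is a finite sequence of units, some of which are designated as outputs. Each unit is an affine function of the inputs and earlier units, or the positive part of such a function. All weights, including biases, are dyadic rationals. These networks are dense in the continuous functions on compact sets, and they compute minima and clipping at integer levels exactly.

The *length* of a weight $w\ne0$ is the least integer $i\ge1$ with $|w|\le2^i$ and $2^iw\in\mathbb Z$. The *size* $s(\theta)$ of a dyadic model is the sum of $d_H$, $\dim z_k$, the number of units, and the lengths of all nonzero weights. A model of size at most $s$ is specified by $O(s)$ binary digits and $O(s)$ integers of magnitude $O(s^2)$. Hence, for an absolute constant $C_0$,
$$\#\{\theta:s(\theta)\le s\}\le s^{C_0s}.\tag{4}$$

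For $N\ge3$, let $\mathcal M_N$ be the set of dyadic models whose readout $g$ takes values in $[-\log N,\log N]^d$. Write $\mathbb E_N$ for the average over $N$ independent training paths. The *energy* of the output between its jumps is
$$J(\theta)=\sum_{k=0}^n\int_{I_k}|\dot Y_t^\theta|^2\,dt .$$

**Definition 3.1.** The *regularised PD-NJ-ODE* $\theta_N$ is a minimiser over $\mathcal M_N$ of
$$\mathbb E_N\ell(Y^\theta)+\lambda_N\operatorname{pen}_N(\theta),\qquad \operatorname{pen}_N(\theta)=\big(s(\theta)+\mathbb E_NJ(\theta)\big)\big(1+\mathbb E_NJ(\theta)\big).$$

A minimiser exists by (4), since $\operatorname{pen}_N\ge s$. Ties are broken by a fixed enumeration. We consider two tunings:

- **(T1)** $\lambda_N=N^{-1/3}\log^2N$, with no condition on the law beyond Assumption 1.
- **(T2)** $\lambda_N=N^{-1}\log^4N$, for laws with $\mathbb E\exp(\chi^2/A)\le2$ for some unknown $A>0$.

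In Section 4, the symbols $\mathbb P$, $\mathbb E$ and $\|\cdot\|$ refer to an independent test path, with the training data held fixed. Almost sure statements about $\theta_N$ refer to the training sequence.

## 4 Convergence guarantees

### 4.1 Convergence of the theoretical loss function

We begin with the model class and loss of KNT.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and let $\theta_m^{\min}$ minimise $\Psi(Y^\theta)$ over $\Theta_m$, up to an error tending to $0$. Then*
$$\Psi(Y^{\theta_m^{\min}})\to\min_G\Psi(G)=L(F)\qquad\text{and}\qquad\|Y^{\theta_m^{\min}}-F\|\to0 .$$
*If Assumption 1 fails, then $\Psi(Y^\theta)=\infty$ for all $\theta\in\bigcup_m\Theta_m$.*

The proof rests on the following approximation result.

**Lemma 4.2.** *Under Assumption 1, there are models with $d_H=d$ and bounded $f,\rho$ for which $\Psi(Y^\theta)$ is arbitrarily close to $L(F)$. They can be chosen in $\bigcup_m\Theta_m$, or in $\bigcup_N\mathcal M_N$ with $\sup_\xi J(\theta)<\infty$.*

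*Proof.* Let $L_+(G)=\mathbb E\frac1n\sum_k|x_k-G_k^+|^2$. The triangle and Minkowski inequalities give
$$L(G)^{1/2}\le\Psi(G)^{1/2}\le L(G)^{1/2}+2L_+(G)^{1/2}.\tag{5}$$

*Step 1: the signature determines the history.* Parametrise $\mathbf X^k$ by its first coordinate $u\in[0,k]$. For $m\ge k$, the signature contains, up to factors $1/r!$, the vectors
$$\int_0^ku^r\,d\mathbf X^k_u=\sum_{i=1}^k(o_i-o_{i-1})\int_{i-1}^iu^r\,du,\qquad0\le r<k .$$
This linear system is invertible. Indeed, a polynomial of degree less than $k$ with zero integral over each $(i-1,i)$ has $k$ roots and therefore vanishes. So $O_k$ is a Borel function of $z_k$ whenever $k\le m$.

*Step 2: smoothing.* Fix $\varepsilon>0$. For large $m$, setting $F(O_k,\cdot)=0$ for $k>m$ changes $F$ by less than $\varepsilon/2$ in $\|\cdot\|$. By Step 1, the result is a Borel function of $(z_k,t)$. Smooth compactly supported functions are dense in $L^2$ of a finite Borel measure on Euclidean space. Hence some $h\in C_c^\infty$, viewed as the forecast $h(z_k,t)$, satisfies $\|h-F\|<\varepsilon$.

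*Step 3: matching the observations.* Let $[\cdot]_a$ denote coordinatewise clipping at level $a$. Choose $a$ with $\mathbb E\frac1n\sum_k|x_k-[x_k]_a|^2<\varepsilon^2$. Take a smooth $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\phi(0)=1$. Put
$$G(z_k,t)=h(z_k,t)+\phi\Big(\frac{t-t_k}{\eta}\Big)\big([\bar x_k]_a-h(z_k,t_k)\big).$$
Then $L_+(G)<\varepsilon^2$, and $G$ is bounded uniformly in $\eta>0$. Moreover $G_k^-=h_k^-$ once $\eta<t_k-t_{k-1}$. By dominated convergence we can fix $\eta$ with $\|G-F\|<2\varepsilon$. By (1) and (5),
$$\Psi(G)^{1/2}\le\big(L(F)+4\varepsilon^2\big)^{1/2}+2\varepsilon .$$

*Step 4: networks.* The functions $G$ and $\partial_tG$ are continuous and bounded by some integer $\gamma$. Choose networks $\rho_i$ and $f_i$ converging locally uniformly to $(H,z_k)\mapsto G(z_k,t_k)$ and $(H,t,z_k)\mapsto\partial_tG(z_k,t)$. Truncate their outputs at level $\gamma$, radially for $\Theta_m$ and coordinatewise in the dyadic case.

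Every latent coordinate is then bounded by $\gamma(1+T)$. Use the identity readout, clipped at a larger integer in the dyadic case. Along each path the resulting forecasts converge to $G$ uniformly in time, and they are uniformly bounded. Their losses converge to $\Psi(G)$ by dominated convergence, and $J\le dT\gamma^2$. ∎

*Proof of Theorem 4.1.* By (1) and (5), $\Psi(G)\ge L(F)+\|G-F\|^2$ for every forecast $G$. The value $L(F)$ is attained by redefining $F(O_k,t_k)=\bar x_k$. The sets $\Theta_m$ increase, so Lemma 4.2 gives both limits. Finally, each $Y^\theta$ is bounded and $|\psi(Y^\theta)^{1/2}-\chi|\le3\sup|Y^\theta|$, which proves the last claim. ∎

### 4.2 Convergence of the Monte Carlo approximation

**Theorem 4.3.** *Suppose that Assumption 1 and either (T1) or (T2) hold. Almost surely, for all large $N$,*
$$\|Y^{\theta_N}-F\|^2\le\min_{\theta\in\mathcal M_N,\ s(\theta)\le N}\Big\{3\|Y^\theta-F\|^2+4\lambda_N\operatorname{pen}_N(\theta)\Big\}.\tag{6}$$
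*In particular, $\|Y^{\theta_N}-F\|\to0$ almost surely. Under (T2), inequality (6) holds with probability at least $1-2N^{-2}$ for each $N\ge N_0(d,A)$.*

We first compare empirical and expected loss differences.

**Lemma 4.4.** *In the setting of Theorem 4.3, almost surely for all large $N$, we have $s(\theta_N)\le2N/\log^2N$ and*
$$\big|(\mathbb E_N-\mathbb E)\big(\ell(Y^\theta)-\ell(Y^{\theta'})\big)\big|\le\tfrac14\|Y^\theta-Y^{\theta'}\|^2+\lambda_N\big(s(\theta)+s(\theta')\big)\tag{7}$$
*for all $\theta,\theta'\in\mathcal M_N$ of size at most $N$. Under (T2), these claims hold with probability at least $1-2N^{-2}$ for each $N\ge N_0(d,A)$.*

*Proof.* Constants $C$ depend only on $d$. Let $\beta=N^{1/3}$ under (T1) and $\beta=\log N$ under (T2). Then $\lambda_N=\beta^2N^{-1}\log^2N$, and $\beta\ge\log N$ for large $N$. Put $\Delta=Y^\theta-Y^{\theta'}$ and $u=\ell(Y^\theta)-\ell(Y^{\theta'})$. By Cauchy–Schwarz and the bound on the readouts,
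$$|u|\le2|\Delta|_\xi\big(\chi+\sqrt d\log N\big),\qquad|\Delta|_\xi\le2\sqrt d\log N .$$

The variable $u\mathbf 1_{\chi\le\beta}$ is bounded by $C\beta^2$ and has second moment at most $C\beta^2\|\Delta\|^2$. By Bernstein's inequality, with probability at least $1-2\exp(-y)$,
$$|(\mathbb E_N-\mathbb E)u\mathbf 1_{\chi\le\beta}|\le C\beta\|\Delta\|\sqrt{y/N}+C\beta^2y/N\le\tfrac14\|\Delta\|^2+C\beta^2y/N .$$
Take $y=(C_0+2)(s(\theta)+s(\theta'))\log N$. By (4), the failure probabilities for all pairs sum to at most $N^{-2}$. For large $N$, the last term is at most $\frac12\lambda_N(s(\theta)+s(\theta'))$.

The remaining part of $u$ contributes at most $C(\log N)(\mathbb E_N+\mathbb E)\chi\mathbf 1_{\chi>\beta}$. Under (T1), this is at most $CN^{-1/3}(\log N)(\mathbb E_N+\mathbb E)\chi^2$, which is $o(\lambda_N)$ almost surely. Under (T2), $\mathbb P(\chi>\beta)\le2\exp(-\log^2N/A)$. So for $N\ge N_0(d,A)$, no training path has $\chi>\beta$ with probability at least $1-N^{-2}$, and the expected part is at most $1/N$ by Cauchy–Schwarz. With the Borel–Cantelli lemma, this proves (7).

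Comparison with a fixed model $\theta^0$ whose output is zero gives $\lambda_Ns(\theta_N)\le\mathbb E_N\chi^2+\lambda_Ns(\theta^0)$. On the events above, $\mathbb E_N\chi^2\le\log^2N$ for large $N$. Since also $\lambda_N\ge N^{-1}\log^4N$, the size bound follows. ∎

*Proof of Theorem 4.3.* Combine (1), (7) and the minimality of $\theta_N$, and use $s\le\operatorname{pen}_N$. This gives
$$\|Y^{\theta_N}-F\|^2-\|Y^\theta-F\|^2\le\tfrac14\|Y^{\theta_N}-Y^\theta\|^2+2\lambda_N\operatorname{pen}_N(\theta).$$
Bounding the first term on the right by $\frac12\|Y^{\theta_N}-F\|^2+\frac12\|Y^\theta-F\|^2$ yields (6).

Lemma 4.2 provides dyadic models with $\|Y^\theta-F\|$ arbitrarily small. Each is admissible in (6) for large $N$, and its penalty is bounded in $N$. Since $\lambda_N\to0$, the convergence follows. ∎

### 4.3 Uniform convergence in time

**Theorem 4.5 (main result).** *Suppose that Assumption 1 and either (T1) or (T2) hold, and that coordinate $j$ satisfies Assumption 2. Then, for almost every training sequence,*
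$$\mathbb P\Big(\sup_{t\in\mathcal S_j}\big|Y^{\theta_N}_{t,j}-\hat X_{t,j}\big|>\varepsilon\Big)\longrightarrow0\qquad\text{for every }\varepsilon>0 .$$
*Under Poisson sampling, the supremum is over all of $[0,T]$.*

One cannot prove this by bounding the energy of $Y^{\theta_N}$, because the limit may have infinite energy. We instead bound the energy of the part of $Y^{\theta_N}$ that crosses a fixed barrier lying above the target. Removing that part cannot increase the expected loss, however slowly the approximation error tends to zero.

Fix $k$ and $j$. A *barrier* is a pair $(\varphi,b)$ with the following properties:

- $\varphi(o)=(r-|o-o^*|_1)^+$, where $r\in(0,1]$ and $o^*\in\mathbb R^{(2d+2)(k+1)}$ are dyadic, and the first entry of $o^*$ is $k$.
- $b:\mathbb R\to\mathbb R$ is bounded and computed by a dyadic network.
- $F_j(o,t)\le b(t)$ whenever $o\in\mathcal O_k$, $\varphi(o)>0$ and $t\in[t_k(o),T]$.

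There are countably many barriers. On $\{n\ge k\}$, define the *excess* of a model and its energy by
$$e^\theta(t)=\min\big\{(Y^\theta_j(O_k,t)-b(t))^+,\ \varphi(O_k)\big\}\in[0,1],\qquad\mathcal E(\theta)=\int_{I_k}|\dot e^\theta(t)|^2\,dt .$$
On $\{n<k\}$, both are zero.

**Lemma 4.6 (removing the excess).** *For each barrier there is a constant $s_0$ such that the following holds for all large $N$. For every $\theta\in\mathcal M_N$ there is $\theta'\in\mathcal M_N$ whose forecast differs from $Y^\theta$ only in that $Y^{\theta'}_j(O_k,\cdot)=Y^\theta_j(O_k,\cdot)-e^\theta$. It satisfies*

1. $s(\theta')\le s(\theta)+s_0$;
2. $\|Y^\theta-Y^{\theta'}\|^2\le L(Y^\theta)-L(Y^{\theta'})$;
3. $J(\theta)-J(\theta')\ge\frac12\mathcal E(\theta)-2\int_0^T|\dot b|^2dt$ *on every path.*

*Proof.* Add to the latent state a clock and a register $R\in\mathbb R^{(2d+2)(k+1)}$. At observation $i$, set the clock to $t_i$, insert $o_i$ at the front of $R$, and discard the last record of $R$. Between observations, the clock has derivative $1$ and $R$ is constant. The old latent coordinates are unaffected.

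After observation $i$ we have $R=(o_i,\dots,o_{i-k})$, whose first entry is $i$. Hence $R=O_k$ if $i=k$, and $\varphi(R)=0$ otherwise. Replace the readout coordinate $g_j$ by
$$g_j-\min\{(g_j-b(\text{clock}))^+,\ \varphi(R)\}.$$
The added units and weights do not depend on $\theta$, which gives (1) of the lemma. The new coordinate lies between $\min(g_j,b)$ and $g_j$, so $\theta'\in\mathcal M_N$ once $\log N\ge\sup|b|$.

If $O_k\in\mathcal O_k$ and $e^\theta>0$, then $Y^\theta_j-e^\theta\ge b\ge F_j$. So for all $O_k\in\mathcal O_k$,
$$(Y^\theta_j-F_j)^2\ge(Y^\theta_j-e^\theta-F_j)^2+(e^\theta)^2 .$$
Integrating against $\mu_j$ and using Proposition 2.1 gives the second claim.

For the third, write $y=Y^\theta_j(O_k,\cdot)$ and $e=e^\theta$. These functions are Lipschitz, and at almost every time either $\dot e=0$ or $\dot e=\dot y-\dot b$. In both cases
$$\dot y^2-(\dot y-\dot e)^2=\dot e^2+2\dot e\dot b\ge\tfrac12\dot e^2-2\dot b^2 .$$
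Now integrate over $I_k$. ∎

**Lemma 4.7.** *Let $I\subseteq[0,T]$ be a random interval, $\kappa$ a random finite measure, and $e_N\ge0$ random Lipschitz functions on $I$. Suppose that $\int_Ie_N\,d\kappa\to0$ in probability and*
$$\lim_{a\to\infty}\limsup_N\mathbb P\Big(\int_I\dot e_N^2\,dt>a\Big)=0 .$$
*Then $\|e_N\|_{L^\infty(I,\kappa)}\to0$ in probability.*

*Proof.* Fix $a,\delta>0$, and partition $[0,T]$ into finitely many intervals $Q$ of length at most $\delta^2/a$. Let $v$ be the least positive value among the numbers $\kappa(I\cap Q)$, or $1$ if there is none. This is a positive random variable that does not depend on $N$.

If $\int_I\dot e_N^2\le a$, then $e_N$ oscillates by at most $\delta$ on each $I\cap Q$. If also $\|e_N\|_{L^\infty(I,\kappa)}>2\delta$, then $e_N>\delta$ on some $I\cap Q$ of positive mass. Hence
$$\mathbb P\big(\|e_N\|_{L^\infty(I,\kappa)}>2\delta\big)\le\mathbb P\Big(\int_I\dot e_N^2>a\Big)+\mathbb P\Big(\int_Ie_N\,d\kappa\ge\delta v\Big).$$
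Let $N\to\infty$ and then $a\to\infty$. ∎

*Proof of Theorem 4.5.* In Steps 1–3 we fix $k$ and a barrier. By countability, their conclusions hold for all these choices outside one null set of training sequences.

*Step 1: the empirical energy of the excess is bounded.* Let $\theta_N'$ be obtained from $\theta_N$ by Lemma 4.6. Put
$$s=s(\theta_N),\qquad\bar J=\mathbb E_NJ(\theta_N),\qquad\delta=\bar J-\mathbb E_NJ(\theta_N').$$
For large $N$ both models have size at most $N$. So (7) and the first two claims of Lemma 4.6 give
$$\mathbb E_N\ell(Y^{\theta_N'})-\mathbb E_N\ell(Y^{\theta_N})\le\lambda_N(2s+s_0).$$
If $\delta\ge s_0$, then
$$\operatorname{pen}_N(\theta_N')\le(s+\bar J)(1+\bar J-\delta)\le\operatorname{pen}_N(\theta_N)-s\delta ,$$
and the minimality of $\theta_N$ forces $s\delta\le2s+s_0$. Thus $\delta\le s_0+2$ in every case. By the third claim of Lemma 4.6,
$$\mathbb E_N\mathcal E(\theta_N)\le K:=2s_0+4+4\int_0^T|\dot b|^2\,dt .$$

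*Step 2: passage to a test path.* By (4), there are $\exp(o(N))$ models of size at most $2N/\log^2N$. For each $a\in\mathbb N$, Hoeffding's inequality and the Borel–Cantelli lemma show that $(\mathbb E_N-\mathbb E)\mathbf 1_{\mathcal E(\theta)>a}\to0$ almost surely, uniformly over these models. By Lemma 4.4 they eventually include $\theta_N$. Markov's inequality for $\mathbb E_N$ now gives
$$\limsup_N\mathbb P(\mathcal E(\theta_N)>a)\le K/a .$$

*Step 3: the excess vanishes uniformly.* Write $e_N=e^{\theta_N}$. By Lemma 4.6, identity (1) and Theorem 4.3,
$$\mathbb E\Big[\tfrac1n\mathbf 1_{n>k}M_{k+1,j}\,e_N(t_{k+1})^2\Big]=\|Y^{\theta_N}-Y^{\theta_N'}\|^2\le\|Y^{\theta_N}-F\|^2\to0 .$$
Since $n$ is finite, $\mathbf 1_{n>k}M_{k+1,j}e_N(t_{k+1})\to0$ in probability. It is bounded by $1$, so its expectation tends to $0$. That expectation equals $\mathbb E[\mathbf 1_{n\ge k}\int e_N\,d\kappa_{k,j}]$, because $e_N$ is determined by $O_k$. Lemma 4.7 and (3) yield
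$$\mathbf 1_{n\ge k}\sup_{I_k\cap\mathcal S_j}e_N\to0\quad\text{in probability}.\tag{8}$$

*Step 4: covering by barriers.* Extend $F_j(o,\cdot)$ constantly to the left of $t_k(o)$. By Assumption 2 and compactness of $[0,T]$, the map $o\mapsto F_j(o,\cdot)$ is continuous from $\mathcal O_k$ to $C([0,T])$.

Fix $\varepsilon>0$ and $o\in\mathcal O_k$. Choose $\varphi$ of the form above with $\varphi(o)>0$, such that $\sup_t|F_j(o',t)-F_j(o,t)|<\varepsilon$ for all $o'\in\mathcal O_k$ with $\varphi(o')>0$. Choose a bounded dyadic network $b$ with
$$F_j(o,\cdot)+\varepsilon\le b\le F_j(o,\cdot)+2\varepsilon\quad\text{on }[0,T].$$
Then $(\varphi,b)$ is a barrier, and $b\le F_j(o',\cdot)+3\varepsilon$ for all such $o'$.

Consider the event $\{n\ge k,\ \varphi(O_k)>0\}$. By (8), outside a subset whose probability tends to $0$, we have $e_N<\min\{\varepsilon,\varphi(O_k)\}$ on $I_k\cap\mathcal S_j$. This implies $Y_j^{\theta_N}\le F_j+4\varepsilon$ on that set of times. Countably many such events cover $\{n\ge k\}$ up to a null set. Therefore
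$$\mathbb P\Big(n\ge k,\ \sup_{t\in I_k\cap\mathcal S_j}\big(Y^{\theta_N}_{t,j}-\hat X_{t,j}\big)>4\varepsilon\Big)\to0 .$$
The same argument for $-g_j$ and $-F_j$ bounds the error from below. Finally, sum over $k\le k_0$ and use $\mathbb P(n>k_0)\to0$ as $k_0\to\infty$. ∎

### 4.4 Rates of convergence

Fix $r,D\in\mathbb N$, $\alpha\ge1$ and $A\ge1$. Let $\mathcal P$ be the class of laws with $\mathbb E\exp(\chi^2/A)\le2$ that have an optimal forecast of the form
$$F(O_k,t)=h(v_k,t).$$
Here $v_k$ is a fixed selection of $D-1$ entries of $(o_k,\dots,o_{k-r+1})$ and lies in $[-A,A]^{D-1}$ almost surely. Each coordinate of $h$ has $\alpha$-Hölder norm at most $A$ on $[-A,A]^{D-1}\times[0,T]$. The estimator knows neither these parameters nor the selection.

**Theorem 4.8.** *With the tuning (T2), there is a constant $C$ such that, for all $N\ge3$,*
$$\sup_{\mathcal P}\ \mathbb E_{\rm train}\|Y^{\theta_N}-F\|^2\le C\Big(\frac{\log^7N}{N}\Big)^{\frac{2\alpha}{2\alpha+D}} .$$
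*If $d\ge D$ and $A$ is sufficiently large, every estimator has worst-case risk at least $cN^{-2\alpha/(2\alpha+D)}$ over $\mathcal P$, for some $c>0$.*

*Proof.* We use two results of Schmidt-Hieber (2020) on $\alpha$-Hölder balls over $[0,1]^D$.

- By his Theorem 5, every function in a fixed ball is uniformly approximated within $\varepsilon$ by a ReLU network with weights in $[-1,1]$. The network has depth $O(\log\frac1\varepsilon)$, width $O(\varepsilon^{-D/\alpha})$ and $O(\varepsilon^{-D/\alpha}\log\frac1\varepsilon)$ nonzero weights.
- By his Theorem 3, which extends Stone (1982), regression with uniform design and standard Gaussian noise has minimax squared $L^2$-risk at least $cN^{-2\alpha/(2\alpha+D)}$ over a sufficiently large ball.

Extend $h$ to a cube $[-2^i,2^i]^D$ with comparable Hölder norm, rescale, and apply the first result. In a network of depth $\Lambda$ and width $W$ with weights in $[-1,1]$, rounding each weight by at most $\eta$ changes the output on the unit cube by at most $\eta(\Lambda+1)(W+1)^{\Lambda+2}$. This follows by rounding one layer at a time. Thus $O(\log^2\frac1\varepsilon)$ digits per weight suffice. For $\varepsilon$ a small power of $2$, we obtain a dyadic network $G$ of size $O(\varepsilon^{-D/\alpha}\log^3\frac1\varepsilon)$ with $|G-h|_\infty\le\varepsilon$.

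The network $G$ may have large energy, so we smooth it with the ODE. Keep the last $r$ records in a register, as in Lemma 4.6, and let $y\in\mathbb R^d$ solve
$$y_{t_k}=G(v_k,t_k),\qquad\dot y_t=\big(G(v_k,t)-y_t\big)/\varepsilon .$$
The difference $w=y-h(v_k,\cdot)$ satisfies $|w_{t_k}|_\infty\le\varepsilon$ and $|\dot w+w/\varepsilon|_\infty\le1+A$ almost everywhere. Hence $|w|_\infty\le(1+A)\varepsilon$ and $|\dot y|_\infty\le2+A$. Read out $y$, clipped at an integer above $2A+1$. This model has
$$\|Y^\theta-F\|^2=O(\varepsilon^2),\qquad\operatorname{pen}_N(\theta)=O\big(\varepsilon^{-D/\alpha}\log^3\tfrac1\varepsilon\big).$$
Take $\varepsilon\asymp(N^{-1}\log^7N)^{\alpha/(2\alpha+D)}$. For large $N$ the model is admissible in (6). The event on which (6) fails contributes at most $2dN^{-2}(A+\log N)^2$. This proves the upper bound.

For the lower bound, take $n=1$. At time $0$ observe only the first $D-1$ coordinates, with value $v_0$. Let $(v_0,t_1)$ be uniform on $[-A,A]^{D-1}\times[0,T]$. At $t_1$ observe only coordinate $d$, with value $h_d(v_0,t_1)$ plus standard Gaussian noise. After rescaling, this is the regression problem above, and $\|\cdot\|$ is its $L^2$-norm. For large $A$, all these laws belong to $\mathcal P$. ∎

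## 5 Continuity in time alone is not enough

Theorem 4.3 allows $F$ to be merely measurable. We now show that Theorem 4.5 becomes false, for every learning method, if $F$ is continuous in time but only measurable in the history.

Let $d=T=n=2$, with masks $M_0=(0,0)$, $M_1=(1,0)$ and $M_2=(0,1)$. Let $\mathcal C$ be the class of laws with the following properties:

- $x_k=M_k\odot X_{t_k}$, where $X$ is bounded, càdlàg and independent of the observation framework.
- The pair $(t_1,\zeta)$, where $\zeta=X_{t_1,1}$, is uniform on $(0,1)^2$.
- Given $O_1$, the time $t_2$ lies in $(1,2)$ and has a density at least $1/2$ there.
- The map $t\mapsto\mathbb E[X_{t,2}\mid O_1]$ is continuous.

**Theorem 5.1.** *There is no sequence of Borel maps $y_N$ such that, for every law in $\mathcal C$,*
$$y_N(\xi_1,\dots,\xi_N,O_1)\to\mathbb E[X_{3/2,2}\mid O_1]$$
*in probability, jointly in the training paths $\xi_i$ and the test path.*

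The event $\{t_2>3/2\}$ has probability at least $1/4$ given $O_1$. On it, $3/2\in\mathcal S_2$ and the target above equals $\hat X_{3/2,2}$. So consistency fails already at a single observable time.

*Proof.* Let $\sigma_i(u)\in\{-1,1\}$ encode the $i$th binary digit of $u$. Take independent variables $U,U'$ uniform on $(0,1)$, $Z$ uniform on $(-1,1)$, and a fair sign $V$. Let $U_i$ be $U$ with its $i$th digit reset so that $\sigma_i(U_i)=V$. Then $U_i$ is uniform and $|U_i-U|\le2^{-i}$.

*Two kinds of laws.* Let $B_1,B_2,\ldots\subseteq[0,1)$ be a finite or infinite sequence of disjoint sets, each a finite union of dyadic intervals $[a,a')$. Let $q_i\ge1/2$ be continuous piecewise linear densities on $[1,2]$. Define the law $P(B_1,B_2,\dots)$ as follows:

- The time $t_1$ is uniform. Given $t_1\in B_i$, the time $t_2$ has density $q_i$. Otherwise $t_2$ is uniform.
- $X_{t,1}=U_i$ for $t\in B_i$, and $X_{t,1}=U$ at all other times.
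- $X_{t,2}=\operatorname{sign}(V/2-Z)$.

The first coordinate is a uniform limit of càdlàg step functions, so this law belongs to $\mathcal C$. Its target is $\sigma_i(\zeta)/2$ if $t_1\in B_i$, and $0$ if $t_1\notin\bigcup_iB_i$.

Given $B_1,\dots,B_{r-1}$, a density $q_r$ and $\varepsilon\in(0,1)$, let $p=\varepsilon q_r/(1-\varepsilon+\varepsilon q_r)$, extended constantly to $[0,1]$. Define $Q$ by three changes to $P(B_1,\dots,B_{r-1})$:

- For $t_1\notin\bigcup_{i<r}B_i$, the time $t_2$ has density $1-\varepsilon+\varepsilon q_r$.
- For $t\notin\bigcup_{i<r}B_i$, we set $X_{t,1}=U'$.
- $X_{t,2}$ is the càdlàg version of $\operatorname{sign}\big(V/2+p(t)\sigma_r(U')/2-Z\big)$.

This version exists because $p$ is continuous and piecewise monotone. Under $Q$, the conditional mean of $X_{t,2}$ is $\sigma_i(\zeta)/2$ if $t_1\in B_i$ with $i<r$, and $p(t)\sigma_r(\zeta)/2$ otherwise. So $Q\in\mathcal C$.

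For $t_1\notin\bigcup_{i<r}B_i$, the conditional density of $(t_2,X_{t_2,2})$ under $Q$ at $(t,w)$, with $w=\pm1$, is
$$(1-\varepsilon)\cdot\tfrac12+\varepsilon\cdot\tfrac12q_r(t)\big(1+w\sigma_r(\zeta)/2\big).\tag{9}$$
This is the density obtained by assigning $t_1$ to a new set $B_r$ with probability $\varepsilon$.

*Induction.* Suppose that $(y_N)$ is consistent on $\mathcal C$. Let $\delta=1/16$ and $N_0=1$. We construct sets $B_r$ and integers $N_r>N_{r-1}$ such that
$$|B_r|\le\delta2^{-r}/N_{r-1},\qquad\Pr\big(|y_{N_r}|\le1/8\big)\le6\delta\ \text{ under }P(B_1,\dots,B_r).\tag{10}$$
Note that the test history has the same law throughout $\mathcal C$.

At stage $r$, take $\varepsilon=\delta2^{-r}/(3N_{r-1})$ and choose $q_r$ with $q_r(3/2)\ge1/\varepsilon$. Then $p(3/2)\ge1/2$, so the target under $Q$ has modulus at least $1/4$. By consistency, there is $N_r>N_{r-1}$ with $\Pr(|y_{N_r}|\le1/8)\le\delta$ under $Q$.

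Split $[0,1)\setminus\bigcup_{i<r}B_i$ into dyadic cells of length at most $\delta/N_r^2$. Form a random set $B$ by including each cell independently with probability $\varepsilon$. With probability at least $1-\delta$, no two of the $N_r$ training values of $t_1$ share a cell. Conditionally on such values, (9) shows that the sample from $P(B_1,\dots,B_{r-1},B)$, averaged over $B$, has the same law as under $Q$.

Hence the average over $B$ of $\Pr(|y_{N_r}|\le1/8)$ is at most $2\delta$. The average of $|B|$ is at most $\varepsilon$. By Markov's inequality, (10) holds for $B_r=B$ with probability at least $1/3$. Fix such a set.

*Conclusion.* The laws of one path under $P(B_1,B_2,\dots)$ and $P(B_1,\dots,B_r)$ differ in total variation by at most $\sum_{i>r}|B_i|\le\delta/N_r$. So under $P(B_1,B_2,\dots)$ we have $\Pr(|y_{N_r}|\le1/8)\le7\delta$ for every $r$. The target under this law is $0$ with probability at least $1-\delta$. The error therefore exceeds $1/8$ with probability at least $1-8\delta=1/2$ along $(N_r)$, a contradiction. ∎

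## 6 Examples of processes satisfying the assumptions

By Remark 2.2, Theorem 4.5 with (T1) applies whenever the assumptions of KNT hold. The following examples go beyond them. Both use Poisson sampling, so the convergence is uniform on $[0,T]$.

### 6.1 Fractional Brownian motion

Let $X$ be a fractional Brownian motion with Hurst index $\mathsf H\in(0,1)$ and covariance function $\Gamma$, observed without missing values. Then
$$F(O_k,t)=\sum_{i,l=1}^k\Gamma(t,t_i)\,(\Sigma^{-1})_{il}\,x_l,\qquad\Sigma=(\Gamma(t_i,t_l))_{1\le i,l\le k}.$$
The matrix $\Sigma$ is invertible at distinct positive times, so Assumption 2 holds. Also $\mathbb E\chi^2\le T^{2\mathsf H}$. For $k=1$,
$$\partial_tF(O_1,t)=\mathsf H\big(t^{2\mathsf H-1}-(t-t_1)^{2\mathsf H-1}\big)t_1^{-2\mathsf H}x_1 .$$
For $\mathsf H<1/2$ this is unbounded near $t_1$, which violates Assumption 4 of KNT. For $\mathsf H\le1/4$ it is not square-integrable, which also violates Assumption 4 of Heiss et al. (2025) and of Krach, Löthgren and Teichmann (2026). Theorem 4.5 covers all indices, including the value $0.05$ used in the experiments of KNT.

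### 6.2 Filtering an arbitrary signal in Gaussian noise

Let $X$ be any measurable process that is continuous in probability and has $\sup_t\mathbb E|X_t|^2<\infty$. Observe $x_k=M_k\odot(X_{t_k}+\epsilon_k)$, where the entries of the $\epsilon_k$ are i.i.d. centred Gaussian with density $\phi$, independent of everything else. Assumption 1 holds. For a deterministic history $o$, Bayes' formula gives
$$F(o,t)=\frac{\mathbb E[X_tW(o)]}{\mathbb E[W(o)]},\qquad W(o)=\prod_{i\le k}\ \prod_{j:M_{i,j}=1}\phi(x_{i,j}-X_{t_i,j}).$$
This forecast satisfies (2), because the noise is centred. The variable $W(o)$ is positive and bounded. Both integrands are uniformly integrable and continuous in probability as functions of $(o,t)$. Hence $F$ is continuous, and Assumption 2 holds automatically.

The model therefore learns the optimal filter uniformly on $[0,T]$ from noisy observations alone. This includes its values directly after each update, which do not appear in the loss $\ell$.

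## 7 Conclusion

Convergence of the PD-NJ-ODE at observation times needs only a finite loss. With a penalty on size and energy, joint continuity of the optimal forecast gives uniform convergence over all observable times, while continuity in time alone is insufficient for any method. For sub-Gaussian data, one estimator achieves both uniform convergence and nearly minimax rates at observation times.

The uniform guarantee concerns the regularised objective, and we make no such claim for the original one. As in KNT, all results concern global minimisers. The behaviour of gradient-based training and the optimal rate in the uniform norm are not settled here.
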